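# Randomized Sampling for Logistic Regression: A Counterexample and a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chowdhury and Ramuhalli (AAAI 2024) state that, under two structural conditions, subsampled logistic regression recovers the estimated probabilities to within $\varepsilon$ times the norm of the full-data residual. We show that this theorem is false, so it has no proof at its stated strength. In an example with one predictor, leverage score sampling satisfies both conditions with high probability, yet the error grows like $\sqrt n$ while the claimed bound stays bounded. We then give short proofs of two corrected statements. The first keeps the hypotheses and adds a curvature factor to the bound. The second keeps the algorithm and the bound, and uses a data-dependent sample size. Dependence on the data is unavoidable: any algorithm attaining the bound on all inputs must read $\Omega(n)$ labels.

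## 1 Introduction

Logistic regression takes a matrix $X\in\mathbb R^{n\times d}$ and labels $y\in\{0,1\}^n$, and assigns observation $i$ the probability $p_i(\beta)=\sigma(X_{i*}\beta)$, where $\sigma(t)=1/(1+e^{-t})$. The maximum likelihood estimator (MLE) $\beta^*$ maximizes the concave function

$$\ell(\beta)=\sum_{i=1}^n\ell_i(\beta),\qquad \ell_i(\beta)=y_iX_{i*}\beta-\log\big(1+e^{X_{i*}\beta}\big).$$

Its residual $r=y-p(\beta^*)$ therefore satisfies

$$X^\top r=0.\tag{1}$$

When $n\gg d$, it is attractive to fit the model on a small reweighted sample. How close are the resulting probabilities to $p(\beta^*)$, and how large must the sample be?

### 1.1 Our Contribution

Let $U$ hold the left singular vectors of $X$, let $S$ be a sampling-and-rescaling matrix, and let $\hat\beta$ be the subsampled MLE (Section 2.1). The main theorem of Chowdhury and Ramuhalli [1, Theorem 1] asserts, for $0<\varepsilon<1$, that the conditions

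$$\big|\,\|U^\top S^\top Sx\|-\|U^\top x\|\,\big|\le\tfrac\varepsilon2\|x\|\qquad(x\in\mathbb R^n),\tag{2}$$

$$\|U^\top S^\top Sr\|\le\tfrac\varepsilon2\|r\|\tag{3}$$

imply

$$\|p(\hat\beta)-p(\beta^*)\|\le\varepsilon\|r\|.\tag{4}$$

They deduce that $8d/(\delta\varepsilon^2)$ leverage score samples give (4) with probability $1-\delta$.

**We do not give a simpler proof of this theorem, because it is false.** We prove the following instead.

- Both the implication and the sample bound fail, already for $d=1$ (Theorem 1). This holds whether (2) is required for one given $x$ or for all $x$ at once.
- Conditions (2) and (3) do imply (4) up to a factor $1/(4\gamma)$, where $\gamma$ measures the slope of $\sigma$ on the sampled rows (Theorem 2). The proof is one chain of inequalities.
- The unchanged algorithm satisfies (4) itself once the sample size includes two parameters of the data (Theorem 3). Neither can be omitted.
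- No algorithm reading $o(n)$ labels satisfies (4) on all inputs (Theorem 5).

### 1.2 Prior Work

The algorithm and the target (4) come from [1]. We know of no earlier counterexample or correction. The use of two structural conditions goes back to the least squares analysis of Drineas, Mahoney, Muthukrishnan and Sarlós [2]. Theorem 2 is their argument with averaged slopes of $\sigma$ inserted, a standard device for logistic models (see, e.g., [3]). Our variance bound is that of Drineas, Kannan and Mahoney [4].

On the statistical side, Wang, Zhu and Ma [5] prove asymptotic normality of the subsampled MLE. The work closest to Theorem 3 is the self-concordant analysis of Bach [6] and of Ostrovskii and Bach [7]. The localization argument and the curvature parameter $\kappa$ below are taken from that line of work. We specialize them to leverage score sampling and to the bound (4), where second moments suffice.

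Related impossibility results are known for other objectives. Munteanu, Schwiegelshohn, Sohler and Woodruff [8] show that coresets for the logistic loss can require $\Omega(n/\log n)$ points. Gajjar, Hegde and Musco [9] analyze leverage score sampling for single neuron models under squared loss, and show that an additive error term is needed in general. Theorem 5 concerns the estimated probabilities, and uses the standard argument of hiding one altered label.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Throughout, $X$ has rank $d$ and no zero row, and $\beta^*$ exists. The leverage scores $\|U_{i*}\|^2=X_{i*}(X^\top X)^{-1}X_{i*}^\top$ sum to $d$. We abbreviate $p^*=p(\beta^*)$ and $\hat p=p(\hat\beta)$.

Given $\beta$, put $z=X(\beta-\beta^*)$ and define the diagonal matrix of averaged slopes

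$$W(\beta)_{ii}=\int_0^1\sigma'(X_{i*}\beta^*+tz_i)\,dt\in(0,\tfrac14].$$

By the fundamental theorem of calculus,

$$p(\beta)-p^*=W(\beta)z.\tag{5}$$

Finally, let $W=W(\beta^*)$, so that $W_{ii}=p_i^*(1-p_i^*)$, and let $H=X^\top WX$.

## 2 Our Approach

### 2.1 The Sketching Matrix and the Algorithm

The algorithm of [1] draws indices $j_1,\dots,j_s$ independently from a distribution $\pi$. Row $t$ of $S$ is $e_{j_t}^\top/\sqrt{s\pi_{j_t}}$. Thus $D=S^\top S$ is diagonal, with $D_{ii}=N_i/(s\pi_i)$, where $N_i$ counts the draws of $i$. *Leverage score sampling* means $\pi_i=\|U_{i*}\|^2/d$.

The output $\hat\beta$ maximizes $\bar\ell=\sum_iD_{ii}\ell_i$. Since $\nabla\bar\ell(\beta)=X^\top D(y-p(\beta))$, eqn. (5) gives

$$(\beta-\beta^*)^\top\nabla\bar\ell(\beta)=z^\top Dr-z^\top DW(\beta)z.\tag{6}$$

Both corrected guarantees follow from this identity.

### 2.2 Main Results

**Theorem 1 (counterexample).** *Fix $\varepsilon,\delta\in(0,1)$ and an integer $s\ge8/(\delta\varepsilon^2)$. For every sufficiently large $n$, there are $X\in\mathbb R^{n\times1}$ and $y\in\{0,1\}^n$ such that, with probability at least $1-\delta$ over $s$ leverage score samples:*

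1. *condition (2) holds for all $x\in\mathbb R^n$, and condition (3) holds;*
2. *$\beta^*$ and $\hat\beta$ exist and are unique;*
3. *$\|\hat p-p^*\|\ge\sqrt n/3$, whereas $\|r\|\le2\sqrt{s/\delta}$.*

Since $\|y-\hat p\|\ge\|\hat p-p^*\|-\|r\|$, the discrepancy bound in [1, Corollary 3] fails too.

**Remark (the error in [1]).** The proof of [1, Lemma 5] takes $\min_{z\ne0}\|U^\top z\|/\|z\|$ to equal $1$. For $n>d$ this minimum is $0$, because $U^\top$ has a kernel. The ratio equals $1$ on the column space of $X$, but the factor $W(\hat\beta)$ in (5) can move $\hat p-p^*$ far from that space.

Accounting for this factor gives the first correction.

**Theorem 2 (original hypotheses).** *Let $S$ be a sampling-and-rescaling matrix satisfying (3) and $U^\top DU\succeq\frac12I$. The latter holds whenever (2) holds on the column space of $X$. If $\hat\beta$ maximizes $\bar\ell$ and $\gamma=\min\{W(\hat\beta)_{ii}:D_{ii}>0\}$, then*

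$$\|\hat p-p^*\|\le\frac{\varepsilon}{4\gamma}\|r\|.$$

As $\sigma'$ is unimodal, $W(\hat\beta)_{ii}\ge\min\{p_i^*(1-p_i^*),\hat p_i(1-\hat p_i)\}$. For example, if both models give probabilities in $[0.1,0.9]$ on the sampled rows, then $1/(4\gamma)<3$.

The second correction assumes nothing about $\hat\beta$. It uses two parameters of the full data:

$$\kappa=\frac1{\lambda_{\min}(U^\top WU)},\qquad \nu=\|r\|^2\max_iX_{i*}H^{-1}X_{i*}^\top.$$

**Theorem 3 (original conclusion).** *Let $\varepsilon,\delta\in(0,1)$, and take*

$$s\ge\frac{17\kappa d}{\delta}\max\Big\{\frac1{\varepsilon^2},\,4\nu\Big\}$$

*leverage score samples. With probability at least $1-\delta$, the maximizer $\hat\beta$ exists, is unique, and satisfies $\|\hat p-p^*\|\le\varepsilon\|r\|$.*

**Remark.** We have $\nu\le\kappa n\max_i\|U_{i*}\|^2$, by (8) below. If $\kappa=O(1)$ and all leverage scores are $O(d/n)$, then $O((d/\varepsilon^2+d^2)/\delta)$ samples suffice. For $\varepsilon\le d^{-1/2}$, this is the order claimed in [1]. Appendix B shows that the factors in Theorems 2 and 3 are needed.

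**Corollary 4.** *On the event of Theorem 3, $\big|\,\|y-\hat p\|-\|r\|\,\big|\le\varepsilon\|r\|$.*

*Proof.* The left side is at most $\|\hat p-p^*\|$. ∎

Changing the sampling rule or the estimator cannot give a data-independent guarantee from few labels.

**Theorem 5 (label complexity).** *For every positive multiple $n$ of $5$, there is $X\in\mathbb R^{n\times1}$ with the following property. Suppose a randomized algorithm knows $X$ and adaptively reads at most $Q$ labels. Suppose also that, for every $y$ whose MLE exists, it outputs $\tilde p$ with $\|\tilde p-p^*\|\le\|r\|/12$ with probability at least $2/3$. Then $Q\ge n/15$.*

The proof is in Appendix A.

## 3 Proof of Theorem 1

Put $k=n-2$ and $\theta=\delta/(4s)$, so that $\theta<\varepsilon^2/32$. Take

$$X=(M,M,\underbrace{1,\dots,1}_{k})^\top,\qquad y=(0,1,\underbrace{1,\dots,1}_{k})^\top,\qquad M=\sqrt{\frac{k(1-\theta)}{2\theta}}.$$

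Call the first two rows *heavy* and the others *light*. Here $U$ is the vector $u=X/\|X\|$, and $\pi_i=u_i^2$. Each heavy row has probability $(1-\theta)/2$, and the light rows have total probability $\theta$. The light rows will determine the full fit, because $k\gg M$, but the sample will miss them.

**The full fit.** The heavy rows are equal and have opposite labels, so $\ell(\beta)\to-\infty$ as $|\beta|\to\infty$. By strict concavity, $\beta^*$ exists and is unique. With $q=\sigma(M\beta^*)$, eqn. (1) reads $kr_3=M(2q-1)$. Hence every light row has $p_i^*\ge1-M/k$, and

$$\|r\|^2=q^2+(1-q)^2+kr_3^2\le1+\frac{M^2}k\le\frac1\theta=\frac{4s}\delta.$$

**The structural conditions.** The probability of drawing any light row is at most $s\theta=\delta/4$. Let $Z=\sum_{i=1}^2\pi_i(D_{ii}-1)^2$. Each $N_i$ is binomial, so $\mathbb EZ=(1+\theta)/s$. By Markov's inequality,

$$\mathbb P(Z>\varepsilon^2/5)\le\frac{5(1+\theta)}{s\varepsilon^2}<\frac{3\delta}4.$$

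Thus, with probability at least $1-\delta$, no light row is drawn and $Z\le\varepsilon^2/5$. On this event,

$$\|Du-u\|^2=Z+\theta<\varepsilon^2/4.$$

By Cauchy–Schwarz, $|u^\top Dx-u^\top x|\le\frac\varepsilon2\|x\|$ for every $x$. This gives (2). Taking $x=r$ and using (1) gives (3).

**The sampled fit.** On the same event both heavy rows are drawn, since otherwise $Z\ge\pi_1>1/5$. The unique maximizer of $\bar\ell$ is therefore $\hat\beta=M^{-1}\log(N_2/N_1)$. Every light row has $\hat p_i\le\frac12+\frac{\log s}{4M}$, so

$$\|\hat p-p^*\|\ge\sqrt k\,\Big(\frac12-\frac Mk-\frac{\log s}{4M}\Big).$$

Since $s$ and $\theta$ are fixed, $M=\Theta(\sqrt n)$. The right side thus exceeds $\sqrt n/3$ for large $n$. ∎

**A numerical instance.** Take $M=10^4$ and $k=10^6$, and let $S$ select each heavy row once, with leverage score rescaling. Then $\|Du-u\|^2=k/(2M^2)=1/200$, so (2) and (3) hold with $\varepsilon=1/7$. Here $\hat\beta=0$, while $p_i^*\ge0.99$ on the light rows. The left side of (4) is at least $490$, and the right side is at most $\sqrt{101}/7<1.5$.

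## 4 Proof of Theorem 2

Taking $x=Uv$ in (2) gives $\|U^\top DUv\|\ge\frac12\|v\|$. Since $U^\top DU$ is positive semidefinite, this yields $U^\top DU\succeq\frac12I$, as stated.

Now let $z=X(\hat\beta-\beta^*)$, so that $z=UU^\top z$. The left side of (6) vanishes at $\hat\beta$. Therefore

$$\frac\gamma2\|z\|^2\le\gamma\,z^\top Dz\le z^\top DW(\hat\beta)z=z^\top Dr\le\|z\|\,\|U^\top Dr\|\le\frac\varepsilon2\|z\|\,\|r\|.$$

By (5), $\|\hat p-p^*\|\le\|z\|/4\le\varepsilon\|r\|/(4\gamma)$. ∎

## 5 Satisfying the Corrected Structural Conditions

To prove Theorem 3, we state the two conditions in a basis adapted to $W$. Let $A=XH^{-1/2}$, with rows $a_i^\top$. Then

$$A^\top WA=I,\qquad A^\top r=0,\qquad \nu=\|r\|^2\max_i\|a_i\|^2.$$

**Lemma 6.** *Let $0<\eta\le1/(2\sqrt\nu)$, and suppose that*

$$A^\top DWA\succeq\tfrac12I,\qquad\|A^\top Dr\|<\tfrac\eta4\|r\|.\tag{7}$$

*Then $\hat\beta$ exists, is unique, and satisfies $\|\hat p-p^*\|\le\|H^{1/2}(\hat\beta-\beta^*)\|\le\eta\|r\|$.*

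*Proof.* Put $R=\eta\|r\|>0$. Consider the ellipsoid of points $\beta=\beta^*+H^{-1/2}v$ with $\|v\|\le R$. On it, $z=Av$ and $|z_i|\le\eta\sqrt\nu\le\frac12$. Since $|(\log\sigma')'|=|1-2\sigma|\le1$ and $e^{1/2}<2$, we get

$$\tfrac12W\preceq W(\beta)\preceq2W.$$

On the boundary $\|v\|=R$, eqns. (6) and (7) give

$$(\beta-\beta^*)^\top\nabla\bar\ell(\beta)\le R\,\|A^\top Dr\|-\tfrac12v^\top A^\top DWAv<\tfrac14R^2-\tfrac14R^2=0.$$

By concavity, $\bar\ell$ decreases along each ray from $\beta^*$ once the ray reaches the boundary. Its maximum over the compact ellipsoid is thus a global maximum. The maximizer is unique, because (7) forces $SX$ to have rank $d$, which makes $\bar\ell$ strictly concave. At the maximizer, (5) and $W\preceq\frac14I$ give

$$\|\hat p-p^*\|\le2\|Wz\|\le\|W^{1/2}z\|=\|v\|\le R.\qquad∎$$

**Lemma 7** (cf. [4]). *For fixed vectors $b_1,\dots,b_n$ in a Euclidean space,*

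$$\mathbb E\Big\|\sum_i(D_{ii}-1)b_i\Big\|^2\le\frac1s\sum_i\frac{\|b_i\|^2}{\pi_i}.$$

*Proof.* The sum $\sum_iD_{ii}b_i$ is the average of $s$ independent copies of $b_j/\pi_j$, with $j\sim\pi$. Each has mean $\sum_ib_i$ and second moment $\sum_i\|b_i\|^2/\pi_i$. ∎

### 5.1 Sample Complexity

**Proof of Theorem 3.** Since $H\succeq X^\top X/\kappa$, we have

$$\|a_i\|^2\le\kappa\|U_{i*}\|^2=\kappa d\,\pi_i.\tag{8}$$

Since the labels are binary, $W_{ii}=|r_i|(1-|r_i|)\le|r_i|$. Applying Lemma 7 to $b_i=r_ia_i$ and to $b_i=W_{ii}a_ia_i^\top$ gives

$$\mathbb E\|A^\top Dr\|^2\le\frac{\kappa d}s\|r\|^2,\qquad \mathbb E\|A^\top DWA-I\|_F^2\le\frac{\kappa d}s\sum_ir_i^2\|a_i\|^2\le\frac{\kappa d\nu}s.$$

Take $\eta=\min\{\varepsilon,1/(2\sqrt\nu)\}$. By Markov's inequality, (7) fails with probability at most

$$\frac{16\kappa d}{s\eta^2}+\frac{4\kappa d\nu}s\le\frac{17\kappa d}{s\eta^2}\le\delta.$$

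Lemma 6 completes the proof. ∎

The same calculation with $b_i=r_iU_{i*}^\top$ and $b_i=U_{i*}^\top U_{i*}$ shows that the two conditions on $S$ in Theorem 2 hold with probability at least $1-\delta$ once $s\ge4(d/\varepsilon^2+d^2)/\delta$.

## 6 Conclusion and Future Work

The main theorem of [1] fails because rows of small total leverage can determine the logistic fit. The algorithm does attain the proposed accuracy when the sample size accounts for $\kappa$ and $\nu$, and our results do not contradict the experiments in [1]. We have not determined the optimal joint dependence on $d$, $\kappa$ and $\nu$. In particular, the term $\kappa d\nu$ in Theorem 3 may be improvable.

## Appendix A. Proof of Theorem 5

Write $n=5m$. Let $X$ have $m$ heavy entries equal to $M$ and $4m$ light entries equal to $1$. In $y^{(0)}$, all heavy labels and exactly $3m$ light labels equal $1$. For $1\le j\le m$, obtain $y^{(j)}$ by changing the $j$-th heavy label to $0$. Every one of these instances has an MLE, because the light rows carry both labels.

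For $y^{(0)}$, the derivative of $\ell$ is the decreasing function

$$f(\beta)=mM\big(1-\sigma(M\beta)\big)+3m-4m\sigma(\beta).$$

Its first term is positive, so $\sigma(\beta^*)>3/4$. For $y^{(j)}$, the derivative is $f(\beta)-M$. Choose $M$ large enough that $f(1/5)<M$. Then $\beta^*<1/5$, so $\sigma(\beta^*)<11/20$.

The two probability vectors are thus more than $\frac25\sqrt m$ apart. Both residuals have norm at most $\sqrt{5m}$, and $\frac2{12}\sqrt5<\frac25$. Hence no output is correct for both $y^{(0)}$ and $y^{(j)}$.

On input $y^{(0)}$, some heavy label $j$ is read with probability at most $Q/m$. Run the algorithm on $y^{(0)}$ and $y^{(j)}$ with the same randomness. The outputs agree unless label $j$ is read. Both runs succeed with probability at least $1/3$, and then their outputs differ. Therefore $Q\ge m/3=n/15$. ∎

## Appendix B. Necessity of the Additional Factors

**The exponent of $\gamma$ in Theorem 2.** Work on the event of Section 3 and let $n\to\infty$. Since $p_3^*\to1$, also $q\to1$. For large $n$,

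$$e^{-\beta^*}\ge r_3=M(2q-1)/k\ge M/(2k),$$

so $\beta^*=O(\log n)$. Moreover, $\hat p_1=N_2/s\le1-1/s$ and $|M\hat\beta|\le\log s$. Thus

$$\frac1\gamma=\frac{M(\beta^*-\hat\beta)}{q-\hat p_1}=O(\sqrt n\log n).$$

Since $\|\hat p-p^*\|/\|r\|=\Omega(\sqrt n)$, the factor $1/(4\gamma)$ cannot be replaced by $O(\gamma^{-c})$ for any $c<1$.

**The term $\nu$ in Theorem 3.** Given $s\ge2$, use the matrix of Section 3 with $k=32s$ and $\theta=1/s$. Keep the heavy labels, and give exactly half the light rows label $1$. Then $\beta^*=0$, $\kappa=4$, $\|r\|=\sqrt n/2$ and $\nu=n\pi_1\le17s$.

With probability $(1-1/s)^{s-1}\ge1/e$, exactly one draw is light, say row $j$. In that case $D_{jj}=k$ and $D_{11}+D_{22}=2$. If $\hat\beta$ exists, then $\bar\ell'(\hat\beta)=0$ gives

$$k\,|y_j-\hat p_j|\le2M\le k/4.$$

All light rows then have $|\hat p_i-\frac12|\ge\frac14$, so $\|\hat p-p^*\|\ge\sqrt k/4>\|r\|/3$. An arbitrarily large sample of size at least $\nu/17$ can therefore fail with constant probability, even when $d=1$, $\kappa=4$ and $\varepsilon=1/3$.

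**The term $\kappa/\varepsilon^2$ in Theorem 3.** Fix data with $d=1$, put $u=X/\|X\|$, and let $s\to\infty$. Then $D\to I$ in probability. By Lemma 6, $\hat\beta$ exists with probability tending to one, and $\hat\beta\to\beta^*$ in probability. The optimality condition and (5) give

$$\hat\beta-\beta^*=\frac{X^\top Dr}{X^\top DW(\hat\beta)X}.$$

As in [5], the central limit theorem gives $\sqrt s\,X^\top Dr\Rightarrow\|X\|\|r\|G$, with $G$ standard normal. By (5) and Slutsky's lemma,

$$\sqrt s\,\frac{\|\hat p-p^*\|}{\|r\|}\Rightarrow\kappa\|Wu\|\,|G|.$$

Now take $X=(M,1,1,1)^\top$ and $y=(1,1,1,0)^\top$. Eqn. (1) reads $3\sigma(\beta^*)-2=M(1-\sigma(M\beta^*))$, so $\beta^*>\log2$. As $M\to\infty$, it follows that $M^2W_{11}\to0$ and $\sigma(\beta^*)\to2/3$. Hence $\kappa\to\infty$ and

$$\kappa\|Wu\|^2=\frac{\|WX\|^2}{X^\top WX}\to\frac29.$$

The coefficient of $|G|$ is therefore asymptotic to $\sqrt{2\kappa/9}$. For each large $M$, attaining (4) with probability $2/3$ requires $s=\Omega(\kappa/\varepsilon^2)$ as $\varepsilon\to0$.
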